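# Prescribed Violation Laws and the Limits of the Enhanced Fritz John Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth optimization problems with $m$ equality constraints, $r$ inequality constraints, and a closed abstract set $X$. The enhanced Fritz John conditions of Bertsekas and Ozdaglar provide a multiplier whose signs agree with the constraint violations at nearby points of lower cost. We ask whether the multiplier, when nonzero, can be made proportional to a prescribed continuous function of the direction of violation. For the class of problems where $X$ is regular at the minimum, we determine all such functions: two sign conditions are necessary and sufficient, and the function need not be the gradient of a penalty. For arbitrary closed $X$, the same characterization is valid if and only if $m+r\le 2$ or $(m,r)=(0,3)$. In every other case it fails for a linear program with complementarity constraints in eight variables. Finally, when $m\ge5$ and $r=0$, a linear function with positive definite symmetric part can be prescribed for all closed $X$ if and only if it is symmetric.

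## 1. INTRODUCTION

This paper concerns first order necessary conditions for the problem

$$\text{minimize } f(x)\qquad\text{subject to } x\in X,\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $h:\Re^n\to\Re^m$, and $g:\Re^n\to\Re^r$ are continuously differentiable, and $X$ is closed. We put $p=m+r\ge1$ and $G=(h,g)$, and we write $\nabla G(x)$ for the $n\times p$ matrix of constraint gradients. Norms are Euclidean, and $x'y$ is the inner product.

For $y\in\Re^p$, the vector $y^+$ is obtained by replacing the last $r$ coordinates of $y$ by their positive parts. Let

$$\Lambda=\Re^m\times\Re^r_+,\qquad \Sigma=\{u\in\Lambda\mid \|u\|=1\}.$$

The *direction of violation* at an infeasible point $x\in X$ is

$$u(x)=\frac{G(x)^+}{\|G(x)^+\|}\in\Sigma .$$

We write $T_X(x)$ for the tangent cone and $T_X(x)^*$ for its polar. The normal cone $N_X(x)$ consists of the limits of vectors $z^k\in T_X(x^k)^*$ with $x^k\in X$ and $x^k\to x$. The set $X$ is *regular* at $x$ if $N_X(x)=T_X(x)^*$; see Rockafellar and Wets [RoW98]. Given a local minimum $x^*$, we call $\{x^k\}\subset X$ an *improving sequence* if $x^k\to x^*$ and $f(x^k)<f(x^*)$ for all $k$. Its terms are infeasible for large $k$.

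Our starting point is the following result of Bertsekas and Ozdaglar ([BeO02], Prop. 1). At every local minimum $x^*$ there exist $\mu_0\ge0$ and $\lambda\in\Lambda$, not both zero, such that

$$-\big(\mu_0\nabla f(x^*)+\nabla G(x^*)\lambda\big)\in N_X(x^*). \tag{1.2}$$

Moreover, if $\lambda\neq0$, there is an improving sequence with

$$\lambda_iG_i(x^k)>0\ \text{ if }\lambda_i\ne0,\qquad \big(G(x^k)^+\big)_i=o\Big(\min_{\lambda_j\ne0}|G_j(x^k)|\Big)\ \text{ if }\lambda_i=0. \tag{1.3}$$

Property (1.3) is known as *complementary violation*. The proof uses a quadratic penalty and yields the stronger conclusion

$$u(x^k)\to\lambda/\|\lambda\| \tag{1.4}$$

(see Eqs. (2.6)-(2.8) of [BeO02]).

The penalty argument is due to McShane [McS73]. Sign information was extracted from it by Hestenes [Hes75] for $X=\Re^n$, and by Bertsekas [Ber99] for convex $X$. Later extensions cover convex programs (Bertsekas, Ozdaglar, and Tseng [BOT06]), complementarity constraints (Kanzow and Schwartz [KaS10]), nonsmooth data (Ye and Zhang [YeZ13]), and geometric constraints (Guo, Ye, and Zhang [GYZ13]; Benko, Červinka, and Hoheisel [BCH22]). Sequential versions and algorithmic consequences are developed in [AFS19] and [AnS24]. These works relate the multiplier to the violation through sign conditions or through the proportionality (1.4). To our knowledge, they do not determine which other relations are possible.

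We consider replacing (1.4) by the requirement that $\lambda$ be a positive multiple of $\Phi\big(\lim u(x^k)\big)$, where $\Phi$ is a continuous function chosen in advance. We call $\Phi$ a *violation law*. When multipliers are viewed as prices, a law specifies the relative prices of the constraints in terms of the mix of violations, and it allows the price of one constraint to depend on the violation of another. Our results are as follows.

(a) A law can be imposed in all problems where $X$ is regular at $x^*$ if and only if it satisfies two sign conditions, which we call *admissibility* (Prop. 1).

(b) Every admissible law can be imposed for every closed $X$ if and only if
$$m+r\le2\qquad\text{or}\qquad (m,r)=(0,3) \tag{1.5}$$
(Props. 2 and 3). Thus three inequalities allow every admissible law, while one equality and two inequalities do not.

(c) Let $r=0$ and $m\ge5$, and let $Q$ be a matrix with positive definite symmetric part. The law $\Phi(u)=Qu$ can be imposed for every closed $X$ if and only if $Q$ is symmetric (Prop. 4). Within this class, (1.4) cannot be improved except by a linear change of the constraints.

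For (a) we replace minimization by a fixed point argument, a device familiar from equilibrium theory (Gale [Gal55]). The positive part of (b) combines a connectedness argument with a decrease principle of the type found in Ekeland [Eke74] and Clarke et al. [CLS98]. A different incompatibility between fixed point methods and limiting methods for multiplier rules was found by Bressan [Bre07].

Section 2 defines violation laws. Section 3 treats regular sets, and Section 4 treats closed sets under (1.5). Sections 5 and 6 contain the counterexamples.

## 2. VIOLATION LAWS

**Definition 1:** A *violation law* is a continuous map $\Phi:\Sigma\to\Lambda\setminus\{0\}$. It *holds* at a local minimum $x^*$ if there exist $\mu_0\ge0$ and $\lambda\in\Lambda$, not both zero, that satisfy (1.2) and the following condition: if $\lambda\ne0$, there is an improving sequence with $u(x^k)\to u$ such that $\lambda$ is a positive multiple of $\Phi(u)$.

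**Definition 2:** A law $\Phi$ is *admissible* if for all $u\in\Sigma$,

$$\Phi(u)'u\ge0, \tag{2.1}$$

$$\Phi_j(u)=0\quad\text{whenever } j>m\text{ and }u_j=0. \tag{2.2}$$

It is *strictly admissible* if, in addition, the inequality (2.1) is always strict. It is *sign-preserving* if $\operatorname{sgn}\Phi_i(u)=\operatorname{sgn}u_i$ for all $i$ and $u$.

By (1.4), the identity law holds at every local minimum. A sign-preserving law is strictly admissible, and when it holds, it yields (1.3) for large $k$. Every such law is therefore a candidate strengthening of complementary violation. Many of these candidates are not gradients of penalties.

**Example 1**

Let $(m,r)=(0,3)$, and consider the sign-preserving law
$$\Phi(u)=\big(u_1(u_1+u_2),\ u_2(u_2+u_3),\ u_3(u_3+u_1)\big).$$
If a positive multiple of this field were the gradient of a twice continuously differentiable function on an open subset of the positive orthant, then $\Phi'\operatorname{curl}\Phi$ would vanish there. It does not, since $\operatorname{curl}\Phi=-(u_2,u_3,u_1)$.

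Similarly, let $(m,r)=(2,0)$, and let $\Phi$ be a rotation through an angle in $(0,\pi/2)$. A function with gradient in the direction of $\Phi$ would increase strictly all the way around a circle, which is impossible. Proposition 2 will show that both laws nevertheless hold for every closed $X$.

We now record some facts that are used throughout. If $\Phi$ is strictly admissible, then

$$u(x^k)\to u\quad\Longrightarrow\quad \Phi(u)'G(x^k)>0\ \text{ for all large }k. \tag{2.3}$$

Indeed, (2.2) gives $\Phi(u)'G(x^k)=\Phi(u)'G(x^k)^+$ for large $k$, and $\Phi(u)'u(x^k)\to\Phi(u)'u>0$.

If $-\nabla f(x^*)\in N_X(x^*)$, every law holds with $\lambda=0$. The case of interest is therefore

$$-\nabla f(x^*)\notin N_X(x^*). \tag{2.4}$$

Assume (2.4), and define

$$Y=\{\lim u(x^k)\mid \{x^k\}\text{ is improving and the limit exists}\},$$

$$M=\{\lambda\in\Re^p\mid (1.2)\text{ holds for some }\mu_0\ge0\}.$$

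The set $Y$ is compact, by a diagonal argument. The cone $M$ is closed, because along a convergent sequence in $M$ the scalars $\mu_0$ must be bounded by (2.4). The theorem of [BeO02] shows that $Y$ and $M\cap\Sigma$ are nonempty. By definition,

$$\Phi\text{ holds at }x^*\quad\Longleftrightarrow\quad \Phi(Y)\cap M\ne\emptyset . \tag{2.5}$$

If $\Phi$ is admissible, then $\Phi(u)+\epsilon u$ is strictly admissible for $\epsilon>0$, and the right side of (2.5) is preserved as $\epsilon\to0$. Hence, to prove that all admissible laws hold at $x^*$, it suffices to assume (2.4) and consider strictly admissible laws.

## 3. THE CASE OF A REGULAR SET

**Proposition 1:** For a violation law $\Phi$, the following are equivalent:

(i) $\Phi$ is admissible.

(ii) $\Phi$ holds at every local minimum $x^*$ at which $N_X(x^*)$ is convex, and in particular whenever $X$ is regular at $x^*$.

(iii) $\Phi$ holds at every local minimum of every problem with $X=\Re$ and linear $f,h,g$.

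**Proof:** Clearly (ii) implies (iii). Assume (iii), fix $u\in\Sigma$, and take any $y$ with $y^+=u$. For $f(x)=-x$ and $G(x)=xy$, the point $0$ is a minimum satisfying (2.4), with $Y=\{u\}$ and $M=\{\lambda\mid\lambda'y\ge0\}$. Thus $\Phi(u)'y\ge0$. The choice $y=u$ gives (2.1). If $j>m$ and $u_j=0$, letting $y_j\to-\infty$ gives (2.2).

To show that (i) implies (ii), assume (2.4) and let $\Phi$ be strictly admissible. Put $T=N_X(x^*)^*$, so that $T^*=N_X(x^*)$. The cone $T$ is the Clarke tangent cone ([RoW98], Def. 6.25 and Th. 6.28). This means that if $d\in T$, $x^k\to x^*$ in $X$, and $t_k\to0$ with $t_k>0$, then

$$x^k+t_kd^k\in X\quad\text{for some }d^k\to d. \tag{3.1}$$

By (2.4), the set $T_0=\{d\in T\mid\nabla f(x^*)'d<0\}$ is nonempty. Let $E$ be the closure of $\nabla G(x^*)'T_0$, which is a closed convex cone. Then

$$M=\{\lambda\mid \lambda'e\ge0,\ \forall\, e\in E\}. \tag{3.2}$$

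The inclusion from left to right follows from (1.2). Conversely, if $\lambda$ belongs to the right side, then $d=0$ minimizes $\lambda'\nabla G(x^*)'d$ subject to $d\in T$ and $\nabla f(x^*)'d\le0$. This convex program satisfies the Slater condition, and its Lagrange multiplier $\mu_0$ gives (1.2).

We next construct a large subset of $Y$. Take $\bar\lambda\in M\cap\Sigma$ and an improving sequence satisfying (1.3), and set $t_k=\|G(x^k)^+\|$. Along a subsequence, $G(x^k)/t_k\to\bar y$, where some of the last $r$ coordinates of $\bar y$ may equal $-\infty$. We have $\|\bar y^+\|=1$. By (1.3), $\bar y_i=\bar y_i^+$ when $\bar\lambda_i\ne0$, and the number $\gamma=\bar\lambda'\bar y^+$ is positive.

Define the continuous function $v(e)=(\bar y+e)^+$. For $e\in E$,

$$\|v(e)\|\ge\bar\lambda'v(e)\ge\gamma+\bar\lambda'e\ge\gamma. \tag{3.3}$$

If $e=\nabla G(x^*)'d$ with $d\in T_0$, the points (3.1) form an improving sequence for large $k$, and $G(x^k+t_kd^k)/t_k\to\bar y+e$. Since $Y$ is closed, it follows that

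$$v(e)/\|v(e)\|\in Y,\qquad\forall\, e\in E. \tag{3.4}$$

Let $\Psi(e)=\|v(e)\|\,\Phi\big(v(e)/\|v(e)\|\big)$, and let
$$\alpha=\min_{u\in\Sigma}\Phi(u)'u>0,\qquad \beta=\max_{u\in\Sigma}\|\Phi(u)\|.$$
By (2.2), $e_i=v_i(e)-\bar y_i$ whenever $\Psi_i(e)\neq0$. Since $\Psi(e)\in\Lambda$, we obtain

$$\Psi(e)'e\ge\Psi(e)'\big(v(e)-\bar y^+\big)\ge\alpha\|v(e)\|^2-\beta\|v(e)\|. \tag{3.5}$$

Fix $\epsilon>0$ and $R>0$ with $\epsilon R^2>\beta^2/(4\alpha)$. A variational inequality for a continuous map over a nonempty compact convex set has a solution (Hartman and Stampacchia [HaS66]). Hence there is $e_\epsilon\in E$ with $\|e_\epsilon\|\le R$ and

$$\big(\Psi(e_\epsilon)+\epsilon e_\epsilon\big)'(e-e_\epsilon)\ge0,\qquad\forall\, e\in E\text{ with }\|e\|\le R.$$

Taking $e=0$ and using (3.5), we find
$$\|v(e_\epsilon)\|\le\beta/\alpha,\qquad \epsilon\|e_\epsilon\|^2\le\beta^2/(4\alpha).$$
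Thus $\|e_\epsilon\|<R$, so $e-e_\epsilon$ can be any sufficiently small element of $E$. By (3.2), $\Psi(e_\epsilon)+\epsilon e_\epsilon\in M$.

As $\epsilon\to0$, we have $\epsilon e_\epsilon\to0$, and by (3.3), a subsequence of $v(e_\epsilon)$ converges to some $v\ne0$. The vector $u=v/\|v\|$ lies in $Y$ by (3.4), and $\Phi(u)\in M$. **Q.E.D.**

The same proof shows that every admissible law holds for every closed $X$ if $N_X(x^*)$ is replaced in (1.2) by its closed convex hull.

Suppose that $X$ is regular at $x^*$, that $x^*$ is pseudonormal in the sense of [BeO02], and that $\Phi$ is strictly admissible. Then (2.3) excludes $\mu_0=0$, so we obtain a Lagrange multiplier that obeys the law. If $\Phi$ is sign-preserving, this multiplier is informative.

## 4. ARBITRARY CLOSED SETS AND FEW CONSTRAINTS

When $N_X(x^*)$ is not convex, the representation (3.2) is unavailable. We use instead the low dimension of the set of violation directions.

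**Proposition 2:** Assume that $m+r\le2$ or $(m,r)=(0,3)$. Then every admissible law holds at every local minimum of problem (1.1), for every closed set $X$.

**Proof:** Assume (2.4), and let $\Phi$ be strictly admissible. Replace each inequality constraint that is inactive at $x^*$ by the zero function. This preserves local optimality and the set $Y$. By (2.2), it also preserves the truth of $\Phi(u)\in M$ for $u\in Y$. We may therefore assume that $G(x^*)=0$.

We first prove two lemmas, which are valid under these assumptions for all $m$ and $r$.

**Lemma 1:** Suppose that no convex combination of $a_1,\dots,a_q\in\Re^p$ belongs to $M$. Then there is $\delta>0$ such that every $x\in X$ sufficiently near $x^*$ is a limit of points $\tilde x\in X$ with

$$f(\tilde x)<f(x),\qquad a_i'G(\tilde x)<a_i'G(x)-\delta\|\tilde x-x\|,\quad i=1,\dots,q.$$

**Proof:** Otherwise there are points $x^k\to x^*$ such that $x^k$ is a local minimum over $X$ of

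$$\max\Big\{f(x)-f(x^k),\ \max_i a_i'\big(G(x)-G(x^k)\big)\Big\}+\frac1k\|x-x^k\|.$$

At a local minimum of a Lipschitz function over $X$, the negative of some subgradient belongs to the normal cone ([RoW98], Th. 8.15). Hence some convex combination of $\nabla f(x^k)$ and the vectors $\nabla G(x^k)a_i$ is within $1/k$ of $-N_X(x^k)$. Since $N_X$ has a closed graph, we obtain

$$-\Big(\theta_0\nabla f(x^*)+\nabla G(x^*)\sum_{i=1}^q\theta_ia_i\Big)\in N_X(x^*),$$

where $\theta_0,\dots,\theta_q$ are nonnegative and sum to 1. If $\theta_0=1$, this contradicts (2.4). If $\theta_0<1$, it contradicts the hypothesis. **Q.E.D.**

For $\lambda\in\Re^p$, let $Y(\lambda)$ be the set of limits of $u(x^k)$ over improving sequences with $\lambda'G(x^k)<0$ for all $k$. This is a compact subset of $Y$. The next lemma shows that its components persist as $\lambda$ moves outside $M$.

**Lemma 2:** Every $\lambda_0\notin M$ has a neighborhood $V$ such that the set
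$$Y_V=\bigcap_{\nu\in V}Y(\nu)$$
meets every connected component of $Y$, and every connected component of $Y(\lambda)$ for each $\lambda\in V$.

**Proof:** Apply Lemma 1 to the single vector $\lambda_0$. Since $G$ is locally Lipschitz, we can reduce $\delta$ and choose a bounded neighborhood $V$ of $\lambda_0$ so that the points $\tilde x$ satisfy

$$f(\tilde x)<f(x),\qquad \nu'G(\tilde x)<\nu'G(x)-\delta\|\tilde x-x\|,\quad\forall\,\nu\in V. \tag{4.1}$$

Fix $\lambda\in V$, and let $A$ be a nonempty subset of $Y(\lambda)$ that is relatively open and closed. Choose open sets $O_1\supset A$ and $O_2\supset Y(\lambda)\setminus A$ with disjoint closures. By the definition of $Y(\lambda)$, every $x\in X$ near $x^*$ with $f(x)<f(x^*)$ and $\lambda'G(x)<0$ satisfies $u(x)\in O_1\cup O_2$.

Take an improving sequence with $\lambda'G(x^k)<0$ and $u(x^k)\in O_1$, and put $\rho_k=\|G(x^k)\|^{1/2}$. Let $S_k$ consist of the points $x\in X$ with

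$$\|x-x^k\|\le\rho_k,\qquad f(x)\le f(x^k),\qquad u(x)\in\overline{O}_1,$$
$$\nu'G(x)\le\nu'G(x^k)-\delta\|x-x^k\|,\qquad\forall\,\nu\in V.$$

For large $k$, this set is compact, contains $x^k$, and is mapped by $u(\cdot)$ into $O_1$.

Let $z^k$ minimize $f$ over $S_k$. If $\|z^k-x^k\|<\rho_k$, then (4.1) at $z^k$ and the triangle inequality give a point of $S_k$ with lower cost. Hence $\|z^k-x^k\|=\rho_k$. Since $\|G(x^k)\|=o(\rho_k)$, it follows that for large $k$ we have $\nu'G(z^k)<0$ for all $\nu\in V$. Any limit point of $u(z^k)$ lies in $Y_V\cap\overline O_1$, and therefore in $Y_V\cap A$.

A component of a compact metric space is the intersection of the open and closed sets that contain it. By compactness, $Y_V$ meets every component of $Y(\lambda)$. The proof for $Y$ is the same, with the requirement $\lambda'G<0$ omitted. **Q.E.D.**

We continue with the proof of Prop. 2. Define

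$$L=\begin{cases}\Sigma&\text{if }m\ge1,\\ \{u\in\Sigma\mid u_j=0\text{ for some }j\}&\text{if }m=0.\end{cases}$$

For $\lambda\in\Lambda$ we have $Y(\lambda)\subset L$. Indeed, when $m=0$, the inequality $\lambda'G(x)<0$ forces a negative coordinate of $G(x)$.

Under our assumption on $(m,r)$, the set $L$ is finite, an arc, or a simple closed curve. The last case occurs exactly for $(m,r)=(2,0)$ and $(0,3)$. Suppose, to obtain a contradiction, that $\Phi(Y)\cap M=\emptyset$.

Let $Y_1$ be a component of $Y$, and pick $\lambda_1\in\Phi(Y_1)$. By Lemma 2, $Y_1$ contains a point of $Y(\lambda_1)$. Let $J$ be the component of $Y\cap L$ containing this point, so that $J\subset Y_1$.

For $\lambda\in\Lambda$, any component of $Y(\lambda)$ that meets $J$ is contained in $J$. Lemma 2 therefore shows that the truth of $J\cap Y(\lambda)\ne\emptyset$ is locally constant on $\Lambda\setminus M$. Since $\Phi(Y_1)$ is connected, we conclude that

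$$J\cap Y\big(\Phi(u)\big)\ne\emptyset,\qquad u\notin Y\big(\Phi(u)\big),\qquad\forall\, u\in J, \tag{4.2}$$

where the second assertion follows from (2.3). There are three cases.

*Case 1: $J$ is a point or an arc.* Order $J$ as a compact interval. Let $J_+$ consist of those $u\in J$ for which $J\cap Y(\Phi(u))$ contains a point above $u$, and define $J_-$ using points below $u$. By (4.2), $J=J_+\cup J_-$.

Fix $u_0\in J$, and let $V$ be given by Lemma 2 for $\lambda_0=\Phi(u_0)$. Choose an interval $W$ that is a neighborhood of $u_0$ in $J$, with $\Phi(W)\subset V$ and $W\cap Y(\lambda_0)=\emptyset$.

Suppose that $u\in W\cap J_+$. Some component of $Y(\Phi(u))$ lies in $J$ and contains a point above $u$. It omits $u$, so it lies entirely above $u$. By Lemma 2, it contains a point $\hat u\in Y_V$. As $Y_V\subset Y(\lambda_0)$, this point is outside $W$, and hence above all of $W$. It also belongs to $Y(\Phi(w))$ for every $w\in W$. Thus $W\subset J_+$.

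It follows that $J_+$ is open and closed in $J$, and the same is true of $J_-$. One of them must equal $J$. This is impossible, because $J_+$ omits the upper endpoint and $J_-$ omits the lower endpoint.

*Case 2: $(m,r)=(2,0)$ and $J=L$.* Here $Y=\Sigma$. By (2.1), $\Phi/\|\Phi\|$ is homotopic to the identity of the circle, so it is onto. Its image meets $M$, a contradiction.

*Case 3: $(m,r)=(0,3)$ and $J=L$.* By (2.2), $\Phi/\|\Phi\|$ maps each face of the spherical triangle $\Sigma$ into itself. It therefore maps each edge onto itself. It also maps $\Sigma$ onto itself, since its restriction to the boundary has degree one.

As $L\subset Y$, we obtain $L\cap M=\emptyset$. Hence Lemma 1 applies to each pair of coordinate vectors, with a common $\delta$.

Fix $u\in\Sigma$ with positive coordinates, and let $P(x)=\max_jG_j(x)/u_j$. Take any improving sequence, put $\rho_k=\|G(x^k)\|^{1/2}$, and let $z^k$ minimize $f$ over

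$$\big\{x\in X\ \big|\ \|x-x^k\|\le\rho_k,\ f(x)\le f(x^k),\ P(x)\le P(x^k)-\delta\|x-x^k\|\big\}.$$

For large $k$, the point $z^k$ is infeasible. Thus $P(z^k)>0$, and
$$\|z^k-x^k\|<P(x^k)/\delta<\rho_k.$$

If at most two indices attained the maximum defining $P(z^k)$, Lemma 1 would give a nearby point of the same set with lower cost; here we use $u_j\le1$. Thus all three indices attain the maximum, and $u(z^k)=u$. Since $Y$ is closed, $Y=\Sigma$. The surjectivity of $\Phi/\|\Phi\|$ again gives $\Phi(Y)\cap M\neq\emptyset$, a contradiction. **Q.E.D.**

## 5. COUNTEREXAMPLES WITH COMPLEMENTARITY CONSTRAINTS

In Definition 1, as in (1.2)-(1.3), the normal vector and the violation direction may come from different sequences in $X$. A counterexample must exclude all such combinations.

**Example 2**

Let $X=\{(t,y)\in\Re\times\Re^2\mid t\le\|y\|\}$, $f(t,y)=-t$, and $h(t,y)=y$. At a boundary point with $y\ne0$, the normals yield only multipliers parallel to $y$. No single sequence therefore supplies both the normal and the violation direction required by the rotation law of Example 1. Yet this law holds at the origin, since $Y=\Sigma$ and $M=\Re^2$.

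We now show that the list (1.5) is complete.

**Proposition 3:** Suppose that $m+r\ge3$ and $(m,r)\ne(0,3)$. Let

$$X=\big\{x\in\Re^8\ \big|\ x\ge0,\ \ x_ix_j=0\text{ unless } i-j\equiv0,\pm1,\pm2 \pmod 8\big\}.$$

There exist linear functions $f,h,g$ for which $x^*=0$ is a minimum of problem (1.1), and a sign-preserving law that does not hold at $x^*$. Every law sufficiently close to it in the uniform norm also fails there.

**Proof:** We first treat $(m,r)=(1,2)$. Number the coordinates $0,\dots,7$, and define linear functions $a,b,c$ by the coefficients in the table.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $a_i$ | 2 | 4 | 0 | −4 | −2 | −4 | 0 | 4 |
| $b_i$ | 0 | 4 | 2 | 4 | 0 | −4 | −2 | −4 |
| $c_i$ | 2 | 1 | 2 | 1 | 2 | 1 | 2 | 1 |

Let
$$f(x)=-\sum_i x_i,\qquad h=b,\qquad g_1=c+a,\qquad g_2=c-a.$$
Since $g_1+g_2>0$ on $X\setminus\{0\}$, the origin is the only feasible point. By homogeneity and compactness, $Y=\{u(x)\mid x\in X,\ x\ne0\}$.

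Call an index set *allowed* if it is contained in three cyclically consecutive indices. These sets are exactly the supports of points of $X$. If $x$ has support $F$, then $T_X(x)^*$ consists of the vectors $z$ with $z_i=0$ on $F$, and $z_j\le0$ whenever $F\cup\{j\}$ is allowed. The cone $N_X(0)$ is the union of these finitely many cones. In particular, (2.4) holds.

It follows that $\lambda\in M$ only if the coefficients $\omega_i$ of the linear function $\lambda'G$ satisfy

$$\omega_i=\mu_0\ \ (i\in F),\qquad \omega_j\ge\mu_0\ \text{ whenever }F\cup\{j\}\text{ is allowed}, \tag{5.1}$$

for some allowed $F$ and some $\mu_0\ge0$.

For $u\in\Re\times\Re_+^2$, put

$$\xi=u_2-u_3,\qquad \eta=u_1u_2u_3,\qquad \zeta=\max\{|\xi|,|\eta|\}+6\min\{|\xi|,|\eta|\},$$

and define
$$\Phi^0(u)=\Big(\eta,\ \frac{\zeta+\xi}2,\ \frac{\zeta-\xi}2\Big).$$

This map is continuous, and each coordinate $\Phi^0_i(u)$ is either zero or has the sign of $u_i$. For $\lambda=\Phi^0(u)$, we have $\omega_i=\xi a_i+\eta b_i+\zeta c_i$. We claim that $\Phi^0(Y)\cap M=\emptyset$.

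Let $u=u(x)$ with $x\in X\setminus\{0\}$. Any three consecutive vectors $(a_i,b_i)$ lie in a sector of angle $\pi/2$, so $(a(x),b(x))\ne0$. If $\xi=0$, then $u_2=u_3>0$ and $a(x)=0$, which gives $\eta\ne0$. Thus $(\xi,\eta)\ne0$.

The symmetries of the square, acting on $(a_i,b_i)$, permute the columns of the table and preserve the allowed sets. They also preserve the formula for $\zeta$. After a symmetry and a positive scaling, we may assume that $(\xi,\eta,\zeta)=(1,s,1+6s)$ with $0\le s\le1$. Then

$$(\omega_0,\dots,\omega_7)=(4+12s,\ 5+10s,\ 2+14s,\ -3+10s,\ 12s,\ -3+2s,\ 2+10s,\ 5+2s).$$

Suppose that (5.1) holds. Since $\omega_5<0$, the set $F\cup\{5\}$ is not allowed, so $F$ contains one of the indices $0,1,2$. The inequalities
$$\omega_6<\omega_0,\qquad \omega_3<\min\{\omega_1,\omega_2\}$$
then exclude every $F$ contained in $\{6,7,0\}$, $\{1,2,3\}$, or $\{2,3,4\}$. Three possibilities remain:

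- If $F\supset\{7,1\}$, then $s=0$ and $\omega_0=4<5=\mu_0$.
- If $F\supset\{0,2\}$, then $s=1$ and $\omega_1=15<16=\mu_0$.
- If $F=\{0,1\}$, then $s=1/2$ and $\omega_7=6<10=\mu_0$.

Each contradicts (5.1), and the claim follows.

Since $Y$ is compact and $M$ is closed, $\Phi^0(Y)$ has positive distance from $M$. For small $\epsilon>0$, the law $\Phi(u)=\Phi^0(u)+\epsilon u$ is therefore sign-preserving and fails at $0$. All nearby laws fail as well.

For $(m,r)=(2,1)$ or $(3,0)$, impose one or both of $g_1,g_2$ as equalities, and evaluate $\Phi^0$ at $(u_1,\max\{u_2,0\},\max\{u_3,0\})$.

For $(m,r)=(0,4)$, replace $h=0$ by $h\le0$ and $-h\le0$. Use the difference of the two corresponding violations as $u_1$, and assign to these constraints the components $\max\{\eta,0\}$ and $\max\{-\eta,0\}$.

In each case the formula for $\omega_i$ and the sign property of $\Phi^0$ are unchanged. The argument above did not use $\|u\|=1$, so it still applies.

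Every remaining pair $(m,r)$ dominates one of these four pairs coordinatewise. We append constraints that are identically zero, extend $\Phi^0$ by zero components, and add $\epsilon u$ as before. **Q.E.D.**

## 6. LINEAR LAWS

The law in Prop. 3 was tailored to the set $X$. In this section the law is a given linear map, and we construct the set.

**Proposition 4:** Let $r=0$ and $m\ge5$, and let $Q$ be an $m\times m$ matrix with $u'Qu>0$ for all $u\ne0$. The law $\Phi(u)=Qu$ holds at every local minimum of every problem (1.1) if and only if $Q$ is symmetric. If $Q$ is not symmetric, the law fails for a problem with linear $f$ and $h$ and a closed cone $X\subset\Re^{m+1}$.

**Proof:** If $Q$ is symmetric, apply (1.4) to the constraints $Q^{1/2}h(x)=0$, and multiply the resulting multiplier by $Q^{1/2}$.

Assume that $Q$ is not symmetric, and let $B(u,y)=(Qu)'y$. The asymmetry enters through the following lemma.

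**Lemma 3:** There exist $\kappa>0$, $\beta\in(0,\pi/2)$, subspaces $\Pi,W$ with $B(\Pi,W)=B(W,\Pi)=0$, and infinitely differentiable $2\pi$-periodic curves $\gamma$ in $\Pi$ and $a,b$ in $W$, such that

$$B\big(\gamma(\sigma),\gamma(s)\big)=\kappa\cos(s-\sigma-\beta),\qquad\forall\,\sigma,s, \tag{6.1}$$

and, when $s=\sigma+\beta$,

$$B\big(a(\sigma),b(s)\big)=\kappa,\qquad B\big(a(\sigma),a(s)\big)=B\big(b(\sigma),a(s)\big)=B\big(b(\sigma),b(s)\big)=0. \tag{6.2}$$

**Proof:** Use the symmetric part of $B$ as inner product. In a suitable orthonormal basis, the skew part is block diagonal and has a nonzero $2\times2$ block. Let $\Pi$ be the plane of this block. Its unit circle $\gamma$, with the appropriate orientation, satisfies (6.1).

Let $W$ be any three-dimensional subspace orthogonal to $\Pi$. The restriction of the skew part to $W$ has a nontrivial kernel. Hence $W$ has an orthonormal basis $e_1,e_2,e_3$ such that, with $\tilde\gamma(s)=e_1\cos s+e_2\sin s$,

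$$B\big(\tilde\gamma(\sigma)+\zeta e_3,\ \tilde\gamma(s)+\eta e_3\big)=\tilde\kappa\cos(s-\sigma-\tilde\beta)+\zeta\eta$$

for some $\tilde\kappa>0$ and $\tilde\beta$. The rotations $R_\theta$ of $W$ about $e_3$ preserve $B$.

Since $0<\beta<\pi/2$, there is an integer $q$ for which $\phi=q\beta-\tilde\beta$ lies in $(\pi/2,\pi)$ modulo $2\pi$. Put
$$R=R_{q\beta},\qquad z=(-\tilde\kappa\cos\phi)^{1/2},\qquad b_0=e_1+ze_3.$$
Then $B(b_0,Rb_0)=0$.

The functionals $w\mapsto B(b_0,Rw)$ and $w\mapsto B(w,Rb_0)$ both equal $z\neq0$ at $e_3$. At $e_2$ they take the opposite nonzero values $\mp\tilde\kappa\sin\phi$. They are therefore independent, and we can choose $a_0\in W$ with
$$B(b_0,Ra_0)=0,\qquad B(a_0,Rb_0)=\kappa.$$

Adding $tb_0$ to $a_0$ preserves these equations and adds $t\kappa$ to $B(a_0,Ra_0)$. We may thus also arrange that $B(a_0,Ra_0)=0$. The curves $a(s)=R_{qs}a_0$ and $b(s)=R_{qs}b_0$ satisfy (6.2). **Q.E.D.**

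We now build $X$ from a narrow band around $\gamma$. Let $\ell=\pi/N$, where $N$ is a large integer. The constants in all $O(\cdot)$ terms below are independent of $N$. For $(s,\eta)\in Z=\Re\times[-1,1]$, define

$$v(s,\eta)=\eta\, b(s)+2\cos\Big(\frac{\pi(s+\beta)}{\ell}\Big)a(s),\qquad y(s,\eta)=\gamma(s)+\ell\, v(s,\eta),$$

$$\psi_k(s,\eta)=\tfrac12(s-k\ell)^2-(-1)^k\ell^2\eta,\qquad \psi=\min_{k\in\mathbb Z}\psi_k.$$

The functions $y$ and $\psi$ are $2\pi$-periodic in $s$, the vector $y$ never vanishes, and $\psi=O(\ell^2)$. Call $k$ *active* at $(s,\eta)$ if $\psi_k=\psi$ there. An active index satisfies

$$s-k\ell=O(\ell),\qquad (-1)^k\eta>-1. \tag{6.3}$$

For the second assertion, note that $(-1)^k\eta=-1$ gives $\psi_k\ge\ell^2$. The index of opposite parity nearest to $s/\ell$ then gives a value of at most $-\ell^2/2$.

Consider the closed cone

$$X=\big\{\big(t,\tau y(s,\eta)\big)\ \big|\ \tau\ge0,\ (s,\eta)\in Z,\ t\le\tau\big(1-\psi(s,\eta)\big)\big\},$$

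with $f(t,w)=-t$ and $h(t,w)=w$. The origin is a minimum, and $Y$ consists of the directions of the vectors $y(s,\eta)$.

For a vector $(\mu_0,-\lambda)$, put
$$H=\lambda'y-\mu_0(1-\psi),\qquad H_k=\lambda'y-\mu_0(1-\psi_k).$$
We claim that if $(\mu_0,-\lambda)\in N_X(0)$, then $\mu_0\ge0$, and either $H\ge0$ throughout $Z$, or

$$H_k=0,\qquad \partial_sH_k=0,\qquad (-1)^k\partial_\eta H_k\le0 \tag{6.4}$$

at some point of $Z$ where $k$ is active.

To see this, first let $(\mu_0,-\lambda)\in T_X(x)^*$ for some $x=(t,\tau y(s,\eta))\in X$. The vector $(-1,0)$ is tangent, so $\mu_0\ge0$. Further tangents are obtained by varying $\tau,s,\eta$ while keeping the slack $\tau(1-\psi)-t$ fixed.

If $\tau=0$, these tangents give $H\ge0$ on $Z$. If $\tau>0$, they give $H(s,\eta)=0$, and they show that the one-sided derivatives of $H$ along directions feasible for $Z$ are nonnegative. For active $k$, we have $H\le H_k$, with equality at $(s,\eta)$. By (6.3), the directions $(\pm1,0)$ and $(0,-(-1)^k)$ are feasible, and (6.4) follows. Both alternatives are preserved under limits, by periodicity and compactness. This proves the claim.

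Neither alternative holds for $(\mu_0,\lambda)=(1,0)$, so (2.4) is satisfied. By (2.5), it remains to exclude both alternatives when $\mu_0\ge0$ and $\lambda=Qy(\sigma,\zeta)$ with $(\sigma,\zeta)\in Z$.

Write $\bar v=v(\sigma,\zeta)$ and $\Delta=s-\sigma-\beta$. Then

$$\lambda'y(s,\eta)=\kappa\cos\Delta+\ell^2B\big(\bar v,v(s,\eta)\big).$$

For small $\ell$, this is negative at $\Delta=\pi$, which excludes the first alternative.

Suppose that (6.4) holds. Shifting $\sigma$ by a multiple of $2\pi$, we may assume that $|\Delta|\le\pi$. The equation $H_k=0$ gives

$$\mu_0=\kappa\cos\Delta+O(\ell^2). \tag{6.5}$$

The derivative $\partial_sv$ is a bounded vector plus a scalar of size $O(1/\ell)$ times $a(s)$. By (6.2), $B(\bar v,a(s))=O(|\Delta|)$. Hence $\partial_sH_k=0$ becomes

$$-\kappa\sin\Delta+\mu_0(s-k\ell)=O\big(\ell|\Delta|+\ell^2\big). \tag{6.6}$$

By (6.3), it follows that $\sin\Delta=O(\ell)$. Since $\mu_0\ge0$, Eq. (6.5) then yields $\Delta=O(\ell)$ and $\mu_0=\kappa+O(\ell^2)$. Substitution in (6.6) gives $\sigma+\beta=k\ell+O(\ell^2)$, and therefore
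$$\cos\big(\pi(\sigma+\beta)/\ell\big)=(-1)^k+O(\ell).$$

Using (6.2) once more, we obtain $B(\bar v,b(s))=2\kappa(-1)^k+O(\ell)$. Consequently,

$$(-1)^k\partial_\eta H_k=\ell^2\Big((-1)^kB\big(\bar v,b(s)\big)-\mu_0\Big)=\ell^2\big(\kappa+O(\ell)\big).$$

This is positive for large $N$, contrary to (6.4). All estimates are uniform in $(\sigma,\zeta)$, so one choice of $N$ gives $\Phi(Y)\cap M=\emptyset$. **Q.E.D.**

For $r=0$ and $m\le2$, Prop. 2 shows that every matrix with positive definite symmetric part gives a law that holds for all closed $X$. We do not settle the linear case for $m=3$ and $m=4$. Nor do we characterize the individual nonlinear laws that hold for all closed $X$ when (1.5) fails.
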